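# INSTANCE-OPTIMAL QUERY COVERAGE FROM SORTED LISTS: A SHARP THRESHOLD UNLESS NP = RP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-vector retriever reads, for each query vector, a list of corpus items in order of similarity, and must decide when it has read enough. For items that are ranked one at a time, the threshold algorithms of Fagin, Lotem and Naor make this decision well on every instance. We settle the corresponding question for collective retrieval, where $K$ out of $N$ items must jointly cover the query. Our model has nonnegative scores and exactly sorted lists. The benchmark is the fewest reads that an always-correct exact retriever, with unlimited computation, needs on the given instance.

For every $\alpha<\alpha^\star=0.4979\ldots$, we give a polynomial-time $\alpha$-approximate retriever whose reads are within a constant factor of the benchmark. The constant does not depend on $N$, $K$ or the query length. (If a read reveals all scores of an item, the factor is the query length, which is optimal up to a constant.) For every $\alpha>\alpha^\star$ and $\delta>0$, even a factor $N^{1-\delta}$ is impossible in polynomial time, unless NP = RP. This rules out the greedy ratio $1-1/e$, and even $1/2$. We also find the exact threshold for approximate benchmarks and for larger outputs. It reaches $1-1/e$ at output size $\ln(2e-1)K\approx1.49K$.

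## 1 INTRODUCTION

Classical retrieval scores every corpus item separately. When the score is a sum over query terms, an engine can read one sorted list per term, and stop once no unread item could beat those in hand. Fagin et al. (2003) proved that this rule is *instance optimal*. On every input, its cost is within a factor of that of the best algorithm for that input, and the factor does not grow with the corpus.

Multi-hop question answering needs a *set* of items. Nair et al. (2026) formalize this as collective query coverage: each query vector, or atom, is credited with its best match in the retrieved set. Their system, DISCo, follows the greedy algorithm and draws its candidates from per-atom index probes. Their analysis gives a ratio close to $1-1/e$, but does not bound how much of the index must be read. Consider $K=2$ and the following corpus.

| Items | Score on atom 1 | Score on atom 2 |
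|---|---|---|
| passage A | 1 | 0 |
| passage B | 0 | 1 |
| $N/2-1$ passages | 0.9 | 0 |
| $N/2-1$ passages | 0 | 0.9 |

One read from each list proves that $\{A,B\}$ is optimal. Yet exact greedy cannot make its first choice until it has excluded a passage with scores $(0.9,0.9)$, and this takes at least $N/2$ reads.

**Importance of knowing when to stop** Worst-case guarantees have limited reach here. Under the Strong Exponential Time Hypothesis, even for $K=1$, polynomial preprocessing cannot give a constant ratio in strongly sublinear query time for long queries and items (Abboud et al., 2017). The natural goal is therefore to read little whenever little needs to be read. One might expect to keep the ratio $1-1/e$, by running greedy on the items seen once enough has been read. The obstacle is that recognizing this moment is itself computationally hard.

**Our contributions** We determine exactly what this obstacle costs, for nonnegative scores and exactly sorted lists. Let the benchmark be the best always-correct $\beta$-approximate retriever of $K$ items, and let our retriever return $\lceil\kappa K\rceil$ items. The answer is an explicit function $\alpha^\star(\beta,\kappa)$, with

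$$\alpha^\star(1,1)=1-\frac{\rho+\sqrt{\rho^2+4}}{2e}=0.4979\ldots,\qquad \rho=1-\frac1e .$$

— *A schedule with constant overhead:* When a read reveals one score, a simple rule for choosing the next list matches every other schedule, up to a loss $2\eta$ in the ratio and a factor $O(1/\eta)$ in reads. Round-robin reading loses the query length (Theorem 2).

— *An efficient stopping test:* We compare a rounded concave relaxation with a linear programming bound. This gives an instance-optimal polynomial-time retriever for every ratio below $\alpha^\star$ (Theorems 3 and 4).

— *Matching hardness:* For every ratio above $\alpha^\star$, the overhead of any polynomial-time retriever exceeds $N^{1-\delta}$ on some instances, unless NP = RP (Theorem 5).

## 2 PRELIMINARIES

**Notation** A query $Q$ has $M$ atoms, and the corpus is $[N]$, with $N>K$. Item $c$ has a rational score $s(q,c)\in[0,1]$ on atom $q$. For a bag $X_c$ of unit vectors, the score is $[\max_{\boldsymbol x\in X_c}\boldsymbol q^\top\boldsymbol x]_+$, where $[t]_+=\max\{t,0\}$. The coverage objective is

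$$F(S)=\sum_{q\in Q}\max_{c\in S}s(q,c),\qquad \mathrm{OPT}=\max_{|S|\le K}F(S),\tag{1}$$

where an empty maximum is $0$. Every score table arises from unit vectors: take $\boldsymbol q_i=\boldsymbol e_i$ and $X_c=\{s(i,c)\boldsymbol e_i+\sqrt{1-s(i,c)^2}\,\boldsymbol e_{M+1}:i\in[M]\}$.

**Access models** An instance includes, for each atom, a list of all items in nonincreasing order of score, with ties ordered arbitrarily. A *read* returns the next item of a chosen list, with its score on that atom. A retriever knows $M,N,K$, and may return only items that it has read. We treat two models.

- In the *list-only model*, a read reveals nothing more. This idealizes engines that score from retrieved tokens alone, such as XTR (Lee et al., 2023).
- In the *rescoring model*, a read reveals all $M$ scores of the item. This idealizes engines that fetch candidates in full, such as DISCo.

**State of a retriever** Let $d_q$ be the number of reads from list $q$, and $W$ the set of items read. The *threshold* $\tau_q$ is the last score read from list $q$, or $1$ if $d_q=0$. Once all scores on $q$ are known, we set $\tau_q=0$. Every unknown score on $q$ is at most $\tau_q$.

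Let $\underline s$ and $\underline F$ be obtained by replacing unknown scores with $0$. Put

$$\overline F(S)=\sum_q\max\Big\{\tau_q,\max_{c\in S}\underline s(q,c)\Big\},\qquad G=\sum_q\tau_q,\qquad h=\overline F-G,\qquad H=\max_{|S|\le K}h(S).$$

Then $\underline F\le F\le\overline F$. Using $s$ in place of $\underline s$ does not change $\overline F$.

**Instance optimality** A set $S\subseteq W$ is *$\beta$-safe* if $F(S)\ge\beta\,\mathrm{OPT}$ in every instance consistent with the reads so far. For an instance $I$ and a given model, let $C_\beta(I)$ be the fewest reads after which some set of at most $K$ items is $\beta$-safe.

Every always-correct $\beta$-approximate retriever makes at least $C_\beta(I)$ reads on $I$. Some such retriever makes exactly that many: it tries the best reads for $I$, and reads everything if the answers differ from those of $I$. A retriever has *overhead* $\Gamma$ if it makes at most $\Gamma\,C_\beta(I)$ reads on every $I$.

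**Overview of our approach** We first schedule the reads so that a nearly $\beta$-safe set soon exists. We cannot afford to search for that set. Instead, we show that its existence forces an efficiently computable solution to come close to an efficiently computable upper bound.

## 3 PROPOSED APPROACH

### 3.1 THE THRESHOLD

Fix $\beta\in(0,1]$ and $\kappa\ge1$. For $\lambda\in[0,\kappa]$, put

$$a=1-e^{-(\kappa-\lambda)},\qquad b=1-e^{-\lambda}.$$

As $\lambda$ grows, $\beta a$ strictly decreases to $0$, while $b(1+(e-1)(1-a))$ strictly increases from $0$. From now on, $\lambda,a,b$ denote the values at the unique crossing, and

$$\alpha^\star(\beta,\kappa)=\beta a=b\big(1+(e-1)(1-a)\big).\tag{2}$$

Equivalently, $\alpha^\star=\beta(1-u)$, where $u>0$ solves

$$\frac{u\,\big((e-1+\beta)u+1-\beta\big)}{1+(e-1)u}=e^{-\kappa}.$$

The left side increases with $u$, so $\alpha^\star$ strictly increases with $\kappa$.

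| $\beta$ | $\kappa$ | $\alpha^\star(\beta,\kappa)$ | $\beta(1-e^{-\kappa})$ |
|---|---|---|---|
| 1 | 1 | 0.4979 | 0.6321 |
| 0.9 | 1 | 0.4590 | 0.5689 |
| 0.5 | 1 | 0.2809 | 0.3161 |
| 1 | $\ln(2e-1)$ | $1-1/e$ | 0.7746 |
| 1 | 2 | 0.7300 | 0.8647 |

Table 1: The threshold. The last column is the guarantee of greedy, with rescoring, if it is told when a $\beta$-safe set exists.

**The worst completion** For $S\subseteq W$, let $I_S$ be the instance in which the unknown scores of items in $S$ are $0$, and every other unknown score on $q$ is $\tau_q$. Complete proofs of all statements are in Appendix B.

**Proposition 1.** *Let $S\subseteq W$, $|S|\le K$ and $\theta\in(0,1]$.*

*(a) $S$ is $\theta$-safe if and only if $\underline F(S)\ge\theta\,\mathrm{OPT}(I_S)$. In the list-only model, this is equivalent to $\underline F(S)\ge\theta\overline F(T)$ for all $T\not\subseteq S$ with $|T|\le K$.*

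*(b) If $S$ is $\theta$-safe, then $\underline F(S)\ge\theta(1-1/K)(G+H)$.*

### 3.2 BRIEF DISCUSSION OF RELATED WORK

**Threshold algorithms** The access models and instance optimality follow Fagin et al. (2003), as does the device of placing an unread item at the thresholds. Their list-only algorithm for exact ranking has overhead $M$, which is optimal among deterministic algorithms. Güntzer et al. (2000) and Bast et al. (2006) choose lists using observed or estimated score distributions. Our rule is the D'Hondt apportionment rule, with the current thresholds as votes.

**Sets from sorted lists** The closest earlier result we know is by Xie et al. (2010), for packages with additive values and a knapsack constraint. Their instance-optimal 2-approximation uses a pseudo-polynomial subroutine, and their faster greedy variant is not instance optimal. Angel and Koudas (2011) and Fraternali et al. (2012) implement greedy diversification through sorted access. Lindgren et al. (2016) analyze facility location on truncated neighbor lists.

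**Tools** Our upper bound is the facility location relaxation of Cornuéjols et al. (1977). The concave relaxation appears in Dughmi et al. (2011). The hardness proof uses the gap instances of Feige (1998) and the self-reduction argument of Selman (1979). The new ingredients are the analysis of the schedule, the inequality in Theorem 3, and a reduction on which that inequality is tight.

### 3.3 CHOOSING THE NEXT LIST

In the list-only model, we read an unexhausted list with the largest quotient $\tau_q/(d_q+1)$. In the rescoring model, we read in round-robin order.

**Theorem 2.** *Let $0<\eta<\beta/2$. In the list-only model, some set of at most $K$ items is $(\beta-2\eta)$-safe after at most $\lceil(1+1/\eta)C_\beta(I)\rceil$ reads. In the rescoring model, some such set is $\beta$-safe after at most $M\,C_\beta(I)$ reads.*

**Proof sketch** The best schedule may be ahead of ours on some lists. The quotient rule makes our thresholds on those lists sum to at most an $\eta$ fraction of its threshold sum. The scores we have missed are therefore worth little.

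### 3.4 DECIDING WHEN TO STOP

**Two relaxations** Consider points $\omega=(q,r)\in Q\times(0,1]$, with Lebesgue measure in $r$. Item $c$ *covers* $(q,r)$ if $\underline s(q,c)\ge r$. The point is *high* if $r>\tau_q$. Then $\underline F(S)$ is the measure of the points covered by $S$, and $h(S)$ is the measure of the high ones among them.

For $\boldsymbol y\in\mathbb R_{\ge0}^W$, let $y(\omega)$ be the sum of $y_c$ over the items that cover $\omega$. Define

$$H_{\rm LP}=\max_{\|\boldsymbol y\|_1\le K}\int_{\rm high}\min\{1,y(\omega)\}\,d\omega,\qquad U=G+H_{\rm LP},\tag{3}$$

$$\Phi(\boldsymbol z)=\int\big(1-e^{-z(\omega)}\big)\,d\omega,\qquad \Phi^\star=\max_{\|\boldsymbol z\|_1\le\kappa K}\Phi(\boldsymbol z),\tag{4}$$

where both maxima are over nonnegative vectors. We always have $\mathrm{OPT}\le G+H\le U$. In polynomial time we can compute $U$, and a set of at most $\lceil\kappa K\rceil$ items with $\underline F(S)\ge(1-\eta)\Phi^\star$ (Appendix B.3).

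**Theorem 3.** *Let $\gamma\ge0$. If some $S^*\subseteq W$ with $|S^*|\le K$ has $\underline F(S^*)\ge(\beta-\gamma)(G+H)$, then*

$$\Phi^\star\ge\big(\alpha^\star(\beta,\kappa)-\gamma\big)\,U.$$

**Proof sketch** Mix $S^*$ with a maximizer of (3). The mixture loses value where the two overlap. Their overlap on high points is at most $H$, and a large $H$ forces $\underline F(S^*)$ to be large. Equation (2) balances these effects.

---
**Algorithm 1** Threshold algorithm for coverage, with parameters $\alpha,\eta,\kappa$.

1: **loop**
2: &emsp;Read one entry, following Section 3.3
3: &emsp;**if** $K<1/\eta$ **then**
4: &emsp;&emsp;**if** some $S\subseteq W$ with $|S|\le K$ is $\alpha$-safe **then return** $S$
5: &emsp;**else**
6: &emsp;&emsp;Compute $U$, and $S\subseteq W$ with $|S|\le\lceil\kappa K\rceil$ and $\underline F(S)\ge(1-\eta)\Phi^\star$
7: &emsp;&emsp;**if** $\underline F(S)\ge\alpha U$ **then return** $S$

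---

**Theorem 4** (Guarantee of Algorithm 1). *Fix rationals $\beta\in(0,1]$, $\kappa\ge1$, $\varepsilon>0$ and $0<\alpha\le\alpha^\star(\beta,\kappa)-\varepsilon$, and let $\eta=\varepsilon/4$. Algorithm 1 is deterministic, and returns at most $\lceil\kappa K\rceil$ items with $F(S)\ge\alpha\,\mathrm{OPT}$. On every instance $I$, it makes at most*

- *$(2+4/\varepsilon)\,C_\beta(I)$ reads in the list-only model;*
- *$M\,C_\beta(I)$ reads in the rescoring model.*

*Its running time is polynomial in $M$, $K$ and the bit length of what it reads.*

## 4 OPTIMALITY OF THE THRESHOLD

No efficient retriever improves on $\alpha^\star$, even if it may err and may have a much larger overhead.

**Theorem 5.** *Fix rationals $\beta\in(0,1]$, $\kappa\ge1$, $\delta>0$ and $\alpha>\alpha^\star(\beta,\kappa)$. Suppose that, in either model, a randomized retriever runs in time polynomial in the size of the whole instance, and on every instance $I$:*

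- *it returns at most $\lceil\kappa K\rceil$ items, with $F(S)\ge\alpha\,\mathrm{OPT}$ with probability at least $2/3$;*
- *it makes at most $N^{1-\delta}C_\beta(I)$ reads in expectation.*

*Then NP = RP. If the retriever is deterministic, then P = NP.*

**Proof sketch** We combine two hard coverage instances, exactly one of which has a perfect cover. If it is the first, that cover soon becomes safe, and the retriever must stop early. If it is the second, an unread item could complement its cover and raise the optimum. The retriever must then keep reading, or exhibit unusually good coverage in the second instance. Its behavior thus identifies the instance with the perfect cover, which suffices to solve SAT.

**Consequences** Assume NP ≠ RP and take $\beta=1$. A polynomial-time retriever can attain ratio $1-1/e$ with overhead independent of $N$ and polynomial in $M$ if $\kappa>\ln(2e-1)$, and cannot if $\kappa<\ln(2e-1)$. (In the hard instances, $M$ can be made an arbitrarily small power of $N$.) The obstacle is computational. With unlimited time, Theorem 2 and line 4 of Algorithm 1 give every ratio below $\beta$ with only $K$ items.

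The larger overhead in the rescoring model is also necessary.

**Proposition 6.** *Let $\alpha>0$, $K=1$ and $M>\lceil\kappa\rceil/\alpha$. In the rescoring model, every retriever satisfying the first condition of Theorem 5 makes at least $(M/10)\,C_1(I)$ expected reads on some $I$.*

## 5 CONCLUSION

Collective query coverage from sorted lists admits an efficient instance-optimal retriever at every ratio below $\alpha^\star(\beta,\kappa)$ and, unless NP = RP, at no ratio above it. The drop from $1-1/e$ to $0.4979\ldots$ is the cost of deciding when to stop. It remains open to find the threshold for other submodular objectives, and to make the running time nearly linear in the number of reads.

# Appendix

## A LIMITATIONS

**Access.** We count reads from exactly sorted lists. We do not model the cost or the errors of the index that produces them, and we report no experiments.

**Benchmark.** $C_\beta$ concerns retrievers that are correct on every score table. One that may err, or that uses correlations between query vectors to exclude some tables, could read less.

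**Asymptotics.** Theorem 5 needs growing $K$ and $M$. For fixed $K$, the exhaustive test in line 4 takes polynomial time.

## B PROOFS OF TECHNICAL RESULTS

### B.1 PROOF OF PROPOSITION 1

Write $F_S$ for the objective of $I_S$, so that $F_S(S)=\underline F(S)$.

**(a)** In each list of $I_S$, the unread entries can be sorted behind the read prefix. So $I_S$ is consistent with the reads, and the condition is necessary.

Conversely, assume the condition. Take any consistent instance and any $T$ with $|T|\le K$. If $T\subseteq S$, then $F(S)\ge F(T)$. Otherwise $F(T)\le F_S(T)$, for the following reasons.

- With rescoring, items of $S$ have no unknown scores, so $I_S$ dominates the instance entrywise.
- In the list-only model, every known score on $q$ is at least $\tau_q$. So an item of $T\setminus S$ scores at least $\tau_q$ on every $q$ in $I_S$, which gives $F_S(T)=\overline F(T)\ge F(T)$.

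Hence $F(S)\ge\underline F(S)\ge\theta F_S(T)\ge\theta F(T)$. The identity $F_S(T)=\overline F(T)$ also gives the second form of the condition.

**(b)** Let $T$ attain $H$. Assign each atom's contribution to $h(T)$ to one item that attains it. If $|T|=K$, remove the item with the smallest total. We obtain $T'$ with $|T'|\le K-1$ and $h(T')\ge(1-1/K)H$.

Add an item that scores at least $\tau_q$ on every $q$ in $I_S$. In the list-only model, any item outside $S$ will do, and one exists since $N>K$. With rescoring, take an unread item; if there is none, all thresholds are $0$ and no item is needed. Thus $\mathrm{OPT}(I_S)\ge G+(1-1/K)H$, and (a) finishes the proof. ∎

### B.2 PROOF OF THEOREM 2

Fix a reference state, reached by $C=C_\beta(I)$ reads, in which a set $S^*$ of at most $K$ items is $\beta$-safe. Stars denote quantities in that state. If all lists are exhausted within the stated number of reads, an optimal set is $1$-safe. Assume otherwise.

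With rescoring, after $MC$ reads we have $d_q\ge d_q^*$ for all $q$. Further reads only remove consistent instances, so $S^*$ is still safe.

Now consider the list-only model after $R\ge(1+1/\eta)C$ reads. Put

$$p=\max_q\frac{\tau_q}{d_q+1},\qquad J=\{q:d_q^*>d_q\},\qquad \Delta=\sum_{q\in J}\tau_q.$$

For $q\in J$ we have $\tau_q\le p\,d_q^*$, so $\Delta\le pC$.

Next let $d_q>d_q^*$. Quotients never increase, so the quotient of list $q$ just before our last read of it was at least $p$. Its threshold at depth $d_q-1$ was therefore at least $p\,d_q$, which gives $\tau_q^*\ge p\,d_q$. These lists account for at least $R-C$ of our reads. Hence

$$G^*\ge p(R-C)\ge pC/\eta,\qquad\text{and so}\qquad\Delta\le\eta G^*.$$

Let $S=S^*\cap W$. For $q\notin J$, we know every score known in the reference state, and $\tau_q\le\tau_q^*$. For $q\in J$, any score we have missed is at most $\tau_q$. It follows that

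$$\underline F(S)\ge\underline F^*(S^*)-\Delta,\qquad \overline F(T)\le\overline F^*(T)+\Delta\quad\text{for all }T.$$

Let $B=\max\{\overline F^*(T):|T|\le K,\ T\not\subseteq S^*\}$. Then $B\ge G^*$, and Proposition 1(a) gives $\underline F^*(S^*)\ge\beta B$. Thus $\underline F(S)\ge(\beta-\eta)B$.

Take $T\not\subseteq S$ with $|T|\le K$. If $T\subseteq S^*$, then $T$ contains an item that we have not read, which contributes nothing to $\overline F(T)$. Replacing it by an item outside $S^*$ does not decrease $\overline F(T)$. In every case, therefore, $\overline F(T)\le B+\Delta\le(1+\eta)B$.

Since $(\beta-\eta)/(1+\eta)\ge\beta-2\eta$, Proposition 1(a) shows that $S$ is $(\beta-2\eta)$-safe. ∎

### B.3 SOLVING AND ROUNDING THE RELAXATIONS

For each atom, the known scores and the threshold cut $(0,1]$ into at most $|W|+2$ intervals on which the integrands are constant. So (3) is a linear program of polynomial size.

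For (4), fix a concave piecewise-linear function with rational coefficients that lies between $(1-\eta)(1-e^{-t})$ and $1-e^{-t}$ for all $t\ge0$. Its number of pieces depends only on $\eta$. Substituting it gives a linear program whose solution satisfies $\Phi(\boldsymbol z)\ge(1-\eta)\Phi^\star$.

Suppose $\|\boldsymbol z\|_1\le k$ for an integer $k$. Make $k$ independent draws, each returning item $c$ with probability $z_c/k$, and nothing otherwise. A point $\omega$ is covered with probability

$$1-(1-z(\omega)/k)^k\ge1-e^{-z(\omega)}.\tag{5}$$

Conditional expectations of the covered measure are explicit sums of polynomial size. Taking $k=\lceil\kappa K\rceil$ and fixing the draws one at a time gives a set with $\underline F(S)\ge\Phi(\boldsymbol z)$.

### B.4 PROOFS OF THEOREMS 3 AND 4

**Proof of Theorem 3** Let $\boldsymbol y$ attain (3), and put $\bar y(\omega)=\min\{1,y(\omega)\}$. By concavity,

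$$1-e^{-t\,y(\omega)}\ge(1-e^{-t})\,\bar y(\omega)\qquad(t\ge0).\tag{6}$$

Rounding $\boldsymbol y$ as in (5) with $k=K$, and using (6) with $t=1$, gives

$$H\ge(1-1/e)\,H_{\rm LP}.\tag{7}$$

Let $\boldsymbol z=(\kappa-\lambda)\boldsymbol 1_{S^*}+\lambda\boldsymbol y$, which is feasible in (4). Let $\chi(\omega)$ indicate that $S^*$ covers $\omega$. By (6),

$$1-e^{-z(\omega)}\ge1-(1-a\chi)(1-b\bar y)=a\chi+b\bar y-ab\chi\bar y.$$

The right side is at least $a\chi$, and also at least $a\chi+b\bar y-ab\chi$. Use the second bound on high points and the first elsewhere. Integrating,

$$\Phi(\boldsymbol z)\ge a\,\underline F(S^*)+b\,H_{\rm LP}-ab\,h(S^*).$$

We have $h(S^*)\le H$, $a\beta=\alpha^\star$ and $a(G+H)\le U$. The hypothesis therefore gives

$$\Phi(\boldsymbol z)\ge\alpha^\star G+(\alpha^\star-ab)H+b\,H_{\rm LP}-\gamma U.$$

By (2), $\alpha^\star-ab=e\,b(1-a)\ge0$. So (7) yields

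$$(\alpha^\star-ab)H+b\,H_{\rm LP}\ge\big((e-1)b(1-a)+b\big)H_{\rm LP}=\alpha^\star H_{\rm LP}.$$

Hence $\Phi^\star\ge(\alpha^\star-\gamma)U$. ∎

**Proof of Theorem 4** A set returned in line 4 is $\alpha$-safe. A set returned in line 7 has $F(S)\ge\underline F(S)\ge\alpha U\ge\alpha\,\mathrm{OPT}$.

Since $\varepsilon<\alpha^\star\le\beta$, Theorem 2 applies. Also $C_\beta(I)\ge1$, because the empty set is not safe before any read. So, within the stated number of reads, some $S^*$ of size at most $K$ is $(\beta-2\eta)$-safe.

If $K<1/\eta$, line 4 then stops, because $\beta-2\eta\ge\alpha$. Otherwise Proposition 1(b) gives

$$\underline F(S^*)\ge(1-\eta)(\beta-2\eta)(G+H)\ge(\beta-3\eta)(G+H).$$

By Theorem 3, line 6 finds a set with $\underline F(S)\ge(1-\eta)(\alpha^\star-3\eta)U\ge\alpha U$, so line 7 stops.

Line 6 takes polynomial time by Appendix B.3. Line 4 uses Proposition 1(a). All unread items are identical in $I_S$, so it needs $(|W|+2)^{O(K)}$ evaluations of the objective, with $K<1/\eta$ bounded. ∎

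### B.5 PROOF OF THEOREM 5

We use the theorem of Feige (1998) in the following form; see Feige et al. (2004) and Ezra et al. (2024). The *density* of a subset is the fraction of the universe that it contains.

**Gap theorem.** *For all $\xi>0$ and $\Lambda>1$, a polynomial-time reduction maps a CNF formula to an integer $K$ and a set system in which every set has density exactly $1/K$, such that:*

- *(YES) if the formula is satisfiable, some $K$ sets cover the universe;*
- *(NO) otherwise, any $j\le\Lambda K$ sets cover density at most $1-e^{-j/K}+\xi$.*

Taking $\Lambda\ge\ln(1/\xi)$ makes the NO bound hold for all $j$. Taking $r$ disjoint copies of a system, with budget $rK$, preserves all these properties; for the NO bound, use concavity. So two such systems may be assumed to have the same $K$, with $K\ge1/\xi$.

Fix a small rational $\xi\le0.09$. Constants in $O(\xi)$ depend only on $\beta$ and $\kappa$. By decreasing $\delta$, assume that $1/\delta$ is an integer.

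**Construction** Take two systems, on universes $\Omega_1$ and $\Omega_2$, with $n$ sets in total. Put $\Omega=\Omega_1\times\Omega_2$, so that $|\Omega|\ge K^2$. Choose rational weights with $w_1>0$ and

$$w_2=1,\qquad e-1+30\xi\le w_{12}\le e-1+31\xi,$$

$$\Big|w_1-\frac{1-b}{1-a}\Big|\le\xi,\qquad w_0=\frac{1-\beta}{\beta}(w_1+w_{12}).$$

The query has four blocks $Q_0,Q_1,Q_2,Q_{12}$, each a copy of $\Omega$. If $\beta=1$, omit $Q_0$. A score in block $Q_i$ is either $0$ or $w_i$, and in the latter case we say that the item *matches* the atom. A common rescaling puts all scores in $[0,1]$. We measure $F$ in units in which matching all of $Q_i$ is worth $w_i$.

Let $D=(40|\Omega|^2(n+1))^{1/\delta}$. The items are as follows.

- Each set $A$ of the first system gives a *type 1* item, matching $A\times\Omega_2$ in $Q_1$ and in $Q_{12}$.
- Each set $A$ of the second system gives a *type 2* item, matching $\Omega_1\times A$ in $Q_2$ and in $Q_{12}$.
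- Each atom of $Q_0\cup Q_1$ has $D$ *fillers*, which match only that atom.
- One further item, $c_\star$, matches nothing.

Each list starts with its matching items of types 1 and 2. Its fillers, if any, come next. The remaining items follow, with $c_\star$ last. Call this instance $I$. It has polynomial size, and $N\le3|\Omega|D$.

Let $I'$ differ only in that $c_\star$ matches all of $Q_0\cup Q_1$, and comes directly after the fillers in those lists. In either model, a run with fewer than $D$ reads is identical on $I$ and $I'$, and does not read $c_\star$.

For a set of items, let $j_i$ be the number of its items of type $i$, and $p_i$ the density that they cover in $\Omega_i$.

**Claim 1.** *If the first system is YES and the second is NO, then $C_\beta(I)\le4|\Omega|(n+1)$.*

Read $n+1$ entries of every list. All matches of items of types 1 and 2 are now known. The thresholds are $0$ on $Q_2\cup Q_{12}$ and equal the block weights elsewhere, so $G=w_0+w_1$. The perfect cover $S^*$ has $\underline F(S^*)=w_1+w_{12}=\beta(G+w_{12})$. It is therefore $\beta$-safe if $H\le w_{12}$.

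Let $|T|\le K$ and $\ell=j_2/K$. Then

$$h(T)=w_{12}-w_{12}(1-p_1)(1-p_2)+p_2.$$

Since $p_1\le j_1/K\le1-\ell$, it suffices to prove $p_2/(1-p_2)\le w_{12}\,\ell$.

If $\ell\le1/3$, then $p_2\le\ell$ gives $p_2/(1-p_2)\le\frac32\ell\le w_{12}\,\ell$. If $1/3<\ell\le1$, the NO bound gives

$$\frac{p_2}{1-p_2}\le\frac1{e^{-\ell}-\xi}-1\le e^\ell-1+10\xi\le(e-1+30\xi)\,\ell.$$

The middle step uses $e/(1/e-\xi)\le10$, and the last uses convexity of $e^\ell$. This proves the claim.

**Claim 2.** *Let $\xi$ be small enough, the first system NO, and the second YES. Suppose $|S|\le\lceil\kappa K\rceil$, $c_\star\notin S$ and $p_2\le1-e^{-j_2/K}+2\xi$. Then $F(S)<\alpha\,\mathrm{OPT}(I')$.*

The item $c_\star$, together with $K-1$ sets of the perfect cover, shows that

$$\mathrm{OPT}(I')\ge w_0+w_1+(1-1/K)(w_{12}+1)\ge V-O(\xi),$$

where $V=1+(\bar w+e-1)/\beta$ and $\bar w=(1-b)/(1-a)$.

The fillers in $S$ contribute $O(K/|\Omega|)=O(\xi)$. Therefore

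$$F(S)\le w_1p_1+w_{12}\big(1-(1-p_1)(1-p_2)\big)+p_2+O(\xi).$$

This expression is nondecreasing and Lipschitz in $(p_1,p_2)\in[0,1]^2$. We have $p_i\le1-e^{-j_i/K}+2\xi$ for both $i$, and $(j_1+j_2)/K\le\kappa+\xi$. Hence $F(S)\le\max_{0\le\ell\le\kappa}\Psi(\ell)+O(\xi)$, where

$$\Psi(\ell)=\bar w\big(1-e^{-(\kappa-\ell)}\big)+(e-1)(1-e^{-\kappa})+1-e^{-\ell}.$$

The function $\Psi$ is concave, and $\Psi'(\lambda)=-\bar w(1-a)+(1-b)=0$. Using $1-e^{-\kappa}=a+b(1-a)$ and (2), its maximum is

$$\Psi(\lambda)=a(\bar w+e-1)+b\big(1+(e-1)(1-a)\big)=\alpha^\star V.$$

So $F(S)\le(\alpha^\star+O(\xi))\,\mathrm{OPT}(I')$. The claim follows because $\alpha>\alpha^\star$.

**Selecting a satisfiable formula** Given two formulas, build $I$ from their systems and simulate the retriever. Answer "first" if it stops after fewer than $D$ reads and its output passes a test on $p_2$. Answer "second" otherwise. The test accepts when $p_2\le1-e^{-j_2/K}+\xi$, and rejects when $p_2>1-e^{-j_2/K}+2\xi$, so it needs only finite precision.

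Suppose that only the first formula is satisfiable. By Claim 1, the expected number of reads is at most

$$(3|\Omega|D)^{1-\delta}\cdot4|\Omega|(n+1)\le12|\Omega|^2(n+1)\,D^{1-\delta}<D/3.$$

Every output passes the test, since the second system is NO. By Markov's inequality, we answer "first" with probability at least $2/3$.

Suppose that only the second formula is satisfiable. Whenever we answer "first", the same coins produce the same output on $I'$. By Claim 2, that output is not $\alpha$-approximate on $I'$. This has probability at most $1/3$.

**Solving SAT** Repetition and majority vote make the selector's error exponentially small. Given a formula, apply the selector to the two restrictions of its first variable, and recurse on the selected one. If the formula is satisfiable, then with high probability each step keeps a satisfiable restriction, since either answer is acceptable when both are satisfiable. Accept only if the final assignment satisfies the formula. This puts SAT in RP, and in P if the retriever is deterministic. ∎

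### B.6 PROOF OF PROPOSITION 6

Give each atom $M$ private items, which score $1$ on it and $0$ elsewhere. Add an item $c_\star$ that scores $1$ on every atom. Place $c_\star$ first in one uniformly random list, and directly after the private items in all the others.

One read of the chosen list finds $c_\star$ and reveals that it has the largest possible value, $M$. So $C_1(I)=1$.

An output without $c_\star$ has value at most $\lceil\kappa\rceil<\alpha M$, so the retriever must read $c_\star$ with probability at least $2/3$. Within $M/4$ reads it does so only by touching the chosen list, which has probability at most $1/4$. Averaged over the chosen list, its expected number of reads is at least $(2/3-1/4)M/4>M/10$. ∎
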